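# A converse to the van Trees inequality: risk bounds that force differentiability in quadratic mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

The van Trees inequality is always derived from smoothness assumptions on a statistical model. We ask which models satisfy it. Consider a measurable family of distributions on a countably generated space, indexed by an open subset of $\mathbb R^p$. Write the inequality for the estimation of $\theta$, with a locally integrable matrix function $J$ in place of the Fisher information. We prove that it holds for all smooth priors if and only if, up to a null set of parameters, the family is dominated and its root densities form a Sobolev map with Fisher information at most $J$. A weakened inequality also forces this regularity. If the probabilities of events are $\alpha$–Hölder in $\theta$ and the bound holds at all sample sizes up to a factor $c>1-\alpha$, then the same conclusion holds with $J/c$. This threshold has the right order for small $\alpha$: Peano curves yield identifiable, nowhere differentiable, $\alpha$–Hölder models that satisfy the bound with $c\geqslant 1-C\alpha$.

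## 1. Introduction

**The question in brief.** Gassiat, Pollard and Stoltz [2013] prove the inequality of van Trees [1968] for models that are differentiable in quadratic mean, and they regard their assumptions as close to minimal. They also read the inequality as the Cramér–Rao bound of a location model, at the price of pointwise assumptions on the densities. Yet the inequality only says that some Bayes risks are not too small, which makes sense for any family of distributions. Does it imply that the family is smooth? If so, is this still true when the inequality is only known up to a constant factor?

**The van Trees inequality: sufficient versus necessary conditions.** The literature known to us gives sufficient conditions. They are pointwise in Gill and Levit [1995] and of $\mathbb L_2$ type in Gassiat and Stoltz [2024]. Young [2026] enlarges the class of priors. Takatsu and Kuchibhotla [2024] obtain other inequalities, suited to irregular models.

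Converses exist for neighboring statements. Huber [1981, Chapter 4] characterizes location families with finite Fisher information by a Cramér–Rao type inequality, and Lemma 2 below adapts his idea. Le Cam [1986, Chapter 17] recovers differentiability in quadratic mean from an expansion of likelihood ratios. In analysis, Bourgain, Brezis and Mironescu [2001] recognize Sobolev functions from averages at small scales. The difficulty here is that the hypothesis only concerns the estimation of $\theta$ itself, and a model can be very rough in ways that hardly help with that task.

**Our contributions.** First, we characterize the models that satisfy the van Trees inequality (Theorem 1). They are the Sobolev models, and the Fisher information is the smallest function that can appear in the denominator. The same condition is necessary and sufficient for the location model of Gassiat et al. [2013] to be differentiable.

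Second, an approximate inequality improves the regularity of a model (Theorem 2). A bound valid at all sample sizes up to a factor $c>1-\alpha$ turns Hölder continuity of order $\alpha$ into Sobolev regularity.

Third, such a threshold is really there (Theorem 3). For every $c<1$, some identifiable and nowhere differentiable model satisfies the bound up to the factor $c$, for all priors and all sample sizes. Its Hölder exponent can be taken of order $1-c$, which is the largest order that Theorem 2 allows.

**Outline.** Sections 2 and 3 contain notation and standard facts. Section 4 states the exact converse and compares it with the known sufficient conditions. Section 5 treats the inequality up to a constant. The proofs are in Section 6, except for a routine choice of versions, which is in Appendix A.

## 2. Setup and notation

Let $(\mathbb P_\theta)_{\theta\in\Theta}$ be probability distributions on $(\mathcal X,\mathcal A)$, where $\Theta\subseteq\mathbb R^p$ is open. The following assumption is in force throughout. It involves neither domination nor continuity.

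**Assumption (Meas).** *The $\sigma$–field $\mathcal A$ is countably generated, and $\theta\mapsto\mathbb P_\theta(A)$ is Borel for all $A\in\mathcal A$.*

We write $a\otimes b=ab^{\mathrm T}$ and use $\preccurlyeq$ for the order on symmetric matrices. The space $H^1$ consists of the square integrable functions with a square integrable weak gradient. The letter $C$ denotes constants that may change from line to line.

A *prior* is a density $q=u^2$, where $u$ is smooth and compactly supported in $\Theta$. Its information $\mathcal I_q=4\int\nabla u\otimes\nabla u$ is definite. We fix a locally integrable function $J$ on $\Theta$ with values in the positive semi-definite $p\times p$ matrices, and we set $J_q=\int Jq$. For $c\in(0,1]$ and $n\geqslant1$, the property under study is the following.

**Assumption (vT.$c$.$n$).** *For all priors $q$ and all bounded statistics $S:\mathcal X^n\to\mathbb R^p$,*
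$$\int_\Theta\mathbb E_\theta^{\otimes n}\big[(S-\theta)\otimes(S-\theta)\big]\,q(\theta)\,\mathrm d\theta\ \succcurlyeq\ c\,\big(\mathcal I_q+nJ_q\big)^{-1}.$$

**Definition 1 (Differentiability in $\mathbb L_2$).** *A model with root densities $\xi_\theta\in\mathbb L_2(\mu)$ is differentiable in $\mathbb L_2$, or in quadratic mean, at $\theta_0$ if $\theta\mapsto\xi_\theta$ is Fréchet differentiable there. It is coordinate-wise differentiable at $\theta_0$ if the $p$ partial derivatives exist in $\mathbb L_2(\mu)$.*

**Definition 2 (Sobolev models).** *The model is almost dominated if there are a probability $\mu$ and a jointly measurable $\xi\geqslant0$ such that $\mathbb P_\theta=\xi_\theta^2\,\mu$ for almost all $\theta$. It is Sobolev if, in addition, $\xi$ has a weak gradient $\dot\xi$ in $\theta$ that is square integrable on $K\times\mathcal X$ for all compact $K\subset\Theta$. Its Fisher information is then defined almost everywhere by*
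$$\mathcal I(\theta)=4\int_{\mathcal X}\dot\xi_\theta\otimes\dot\xi_\theta\,\mathrm d\mu .$$

## 3. Reminder of some standard facts

### 3.1. The Hellinger distance

Let $H(\nu,\nu')$ be the $\mathbb L_2$ distance between the root densities of $\nu$ and $\nu'$. Its square is jointly convex. Writing $\nu f=\int f\,\mathrm d\nu$, the Cauchy–Schwarz inequality gives
$$|\nu f-\nu'f|\leqslant H(\nu,\nu')\,\big(2\nu f^2+2\nu'f^2\big)^{1/2}.\tag{1}$$

If a distribution on $\mathbb R$ has Fisher information $I$ for location, then its translate by $h$ is at distance at most $|h|\sqrt I/2$ from it. By the inequality of Stam [1959], $1/I$ is superadditive under convolution.

### 3.2. Gaussian smoothing

Let $g_t$ be the density of $\mathcal N(0,t\,\mathrm{Id})$. For a bounded function $\gamma$ on $\mathbb R^p$, set $\gamma_t=\gamma*g_t$ and $W_t=\gamma^2*g_t-\gamma_t^2$. When $\theta\sim\mathcal N(\theta_0,t\,\mathrm{Id})$, the variance of $\gamma(\theta)$ is $W_t(\theta_0)$ and its covariance with $\theta$ is $t\nabla\gamma_t(\theta_0)$. The heat equation gives
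$$\partial_tW_t=\tfrac12\Delta W_t+\|\nabla\gamma_t\|^2.\tag{2}$$
When $\gamma\in H^1(\mathbb R^p)$, the Gaussian Poincaré inequality reads
$$W_t\leqslant t\,\big(\|\nabla\gamma\|^2*g_t\big).\tag{3}$$
Finally, $f*g_t\to f$ almost everywhere as $t\to0$, for every integrable $f$.

## 4. The converse to the van Trees inequality (under no regularity assumption)

**Theorem 1.** *Under Assumption* Meas*, the following statements are equivalent.*

*(i) Assumption* vT.$1$.$n$ *holds for some $n\geqslant1$.*

*(ii) The model is Sobolev and $\mathcal I\preccurlyeq J$ almost everywhere.*

*(iii) For all $n$, all priors $q$, all $C^1$ targets $\psi:\Theta\to\mathbb R^s$ and all statistics $S$ with finite Bayes risk,*
$$\int_\Theta\mathbb E^{\otimes n}_\theta\big[(S-\psi(\theta))\otimes(S-\psi(\theta))\big]\,q(\theta)\,\mathrm d\theta\ \succcurlyeq\ \Big(\int q\nabla\psi\Big)^{\mathrm T}\big(\mathcal I_q+nJ_q\big)^{-1}\Big(\int q\nabla\psi\Big).$$

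*(iv) The model is almost dominated and, for all priors $q$, the location model with densities $(x,\theta)\mapsto q(\theta-a)\,\xi^2_{\theta-a}(x)$ on $\mathcal X\times\mathbb R^p$ is differentiable in $\mathbb L_2$ at $a=0$, with Fisher information at most $\mathcal I_q+J_q$.*

### 4.1. Back to the classical notions of regularity

Bayes risks do not see null sets of parameters. We therefore call *modification* of the model any family that agrees with it for almost all $\theta$.

**Corollary 1.** *Assume* Meas *and* vT.$1$.$n$ *for some $n$.*

*(a) Some modification is coordinate-wise differentiable in $\mathbb L_2$ almost everywhere. It has jointly measurable densities such that, for $\mu$–almost all $x$, the function $\theta\mapsto f_\theta(x)$ is locally absolutely continuous on almost all lines parallel to the axes. Moreover, $\int\nabla f_\theta\,\mathrm d\mu=0$ for almost all $\theta$.*

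*(b) If $p=1$ or if $J$ is locally bounded, some modification is Hellinger continuous and differentiable in $\mathbb L_2$ almost everywhere. If all the functions $\theta\mapsto\mathbb P_\theta(A)$ are continuous, this modification is the model itself.*

In case (b), local asymptotic normality follows at almost every parameter [van der Vaart, 1998, Theorem 7.2]. So the van Trees inequality is a shortcut through the Hájek–Le Cam theory, but in this case it reaches no model outside that theory.

Some restriction is needed in (b). For $p\geqslant2$, take $h\in H^1$ essentially unbounded on every ball. The Bernoulli model with mean $(2+\sin h)/4$ is Sobolev, and none of its modifications is continuous at any point.

### 4.2. Comparison to the known sufficient conditions

**Pointwise assumptions.** The properties of the densities in Corollary 1(a) are the local form of the assumptions of Gill and Levit [1995]. They are thus necessary, once the model is modified on a null set and the densities are suitably chosen. Up to these choices, $\mathbb L_2$–type assumptions cannot cover more models than the pointwise ones.

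**Differentiability almost everywhere.** This condition is not sufficient. Let $h$ be the Cantor function on $(0,1)$ and consider the Bernoulli model with mean $(1+h)/3$. It is differentiable almost everywhere with null information, but it is not Sobolev. By Theorem 1, it violates the van Trees inequality for every $J$.

Fact 1 of Gassiat et al. [2013] therefore needs an additional hypothesis. For $p=1$, Gassiat and Stoltz [2024, Theorem 4] add the absolute continuity of the functions $\theta\mapsto\mathbb P_\theta(A)$. Theorem 1 shows that, up to modification, the local form of this hypothesis is necessary.

**The location model.** Proposition 1 of Gassiat et al. [2013] uses pointwise regularity to differentiate the location model. Statement (iv) shows that, for our priors, the location model is differentiable exactly when the van Trees inequality holds.

## 5. The van Trees inequality up to a constant as a regularity criterion

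We now let $c<1$. A single sample size then says nothing about smoothness. Indeed, a Bernoulli model with an arbitrary measurable mean in $[\frac12-\varepsilon,\frac12+\varepsilon]$ dominates $1-2\varepsilon$ times the fair coin. It therefore satisfies vT.$c$.$n$ with $c=(1-2\varepsilon)^n$ and $J=0$. So we ask for the same constant at all sample sizes.

### 5.1. A self-improvement of Hölder continuity

**Assumption (Höl.$\alpha$).** *For all $A\in\mathcal A$ and all compact $K\subset\Theta$,*
$$\int_K\big(\mathbb P_{\theta+h}(A)-\mathbb P_\theta(A)\big)^2\,\mathrm d\theta=O\big(\|h\|^{2\alpha}\big)\qquad\text{as }h\to0 .$$

This holds in particular when the model is locally $\alpha$–Hölder in total variation or in Hellinger distance.

**Theorem 2.** *Assume* Meas *and* Höl.$\alpha$ *for some $\alpha\in(0,1]$, and let $1-\alpha<c\leqslant1$. Then* vT.$c$.$n$ *holds for all $n\geqslant1$ if and only if the model is Sobolev and $\mathcal I\preccurlyeq J/c$ almost everywhere.*

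In that case, all the conclusions of Theorem 1 and Corollary 1 hold with $J/c$. The loss of a factor $c$ can thus be removed from the information of the prior, and the inequality extends to all $C^1$ targets.

When the probabilities of events are locally Lipschitz, any $c>0$ suffices. When they have locally bounded variation, Höl.$\frac12$ holds and any $c>1/2$ suffices.

### 5.2. Nowhere differentiable models that almost satisfy the inequality

**Theorem 3.** *There is a numerical constant $C$ with the following property. For each $\alpha\in(0,1)$, there exist a function $\varphi:\mathbb R\to\mathbb R$ and a constant $c>0$ with $c\geqslant1-C\alpha$ such that the identifiable model*
$$\mathbb P_\theta=\mathcal N\big((\theta,\varphi(\theta)),\,\mathrm{Id}_2\big),\qquad\theta\in\mathbb R,$$
*(a) is locally $\alpha$–Hölder in Hellinger distance;*

*(b) is differentiable in $\mathbb L_2$ at no point and Sobolev on no interval;*

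*(c) satisfies* vT.$c$.$n$ *for all $n\geqslant1$, with $J=1$.*

For $\Theta=\mathbb R$, consider the non-Sobolev models that satisfy Höl.$\alpha$. Let $c^\star(\alpha)$ be the supremum of the constants $c$ such that one of them satisfies vT.$c$.$n$ for some $J$ and all $n$. Theorems 2 and 3 give, for $0<\alpha<1$,
$$c^\star(\alpha)>0\qquad\text{and}\qquad1-C\alpha\leqslant c^\star(\alpha)\leqslant1-\alpha .$$
We do not know the exact value of $c^\star(\alpha)$.

## 6. Proofs

The proofs of Theorems 1 and 2 test the inequality on narrow, almost Gaussian priors and on estimators that are affine in a sample mean. This yields the following property, from which Sobolev regularity is then deduced. A *simple* statistic is one that takes finitely many real values.

**Property (CR.$J$).** *For every simple statistic $T$ on $\mathcal X$, the function $\gamma:\theta\mapsto\mathbb E_\theta[T]$ is locally in $H^1$, and $\nabla\gamma\otimes\nabla\gamma\preccurlyeq\mathrm{Var}_\theta(T)\,J$ almost everywhere.*

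### 6.1. Two lemmas

Fix a simple statistic $T$, with $|T|\leqslant1$ without loss of generality. Set $\gamma(\theta)=\mathbb E_\theta[T]$ and $v(\theta)=\mathrm{Var}_\theta(T)$. Fix an open ball $B$ with closure in $\Theta$. Fix also a smooth function $\chi:\Theta\to[0,1]$ with compact support, equal to $1$ on a neighborhood of $\overline B$.

We define $\gamma_t$ and $W_t$ as in Section 3.2 from the function $\chi\gamma$, and we set $v_t=(\chi v)*g_t$. For $\theta_0\in B$, let $q$ be the prior proportional to $\chi^2g_t(\,\cdot-\theta_0)$, and write $J_t(\theta_0)=J_q$.

The symbol $\varepsilon_t$ stands for any quantity bounded by $Ce^{-a/t}$ for small $t$, where $C$ and $a>0$ depend only on $B$ and $\chi$. Since $J_t=(1+\varepsilon_t)\,(\chi^2J)*g_t$, we have, as $t\to0$,
$$\int_B\mathrm{Tr}\,J_t=O(1)\qquad\text{and}\qquad J_t\to J\ \text{ almost everywhere on }B.\tag{4}$$

**Lemma 1.** *Under* vT.$c$.$n$*, at all points of $B$ and for all $t$ below a threshold that does not depend on $n$,*
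$$t\,\nabla\gamma_t\otimes\nabla\gamma_t\preccurlyeq\Big(W_t+\frac{v_t}n\Big)\Big(\mathrm{Id}-c\,(\mathrm{Id}+ntJ_t)^{-1}\Big)+\varepsilon_t\,\mathrm{Id}.\tag{5}$$

*Proof.* Draw $\theta$ from $q$, and let $\overline T$ be the mean of $T$ over the $n$ observations. The function $\chi$ equals $1$ on a ball of fixed radius around $\theta_0$. Gaussian tail bounds therefore give
$$\mathrm{Var}(\theta)=t\,\mathrm{Id}+\varepsilon_t,\qquad\mathcal I_q=t^{-1}\mathrm{Id}+\varepsilon_t,$$
$$b:=\mathrm{Cov}(\theta,\overline T)=t\nabla\gamma_t+\varepsilon_t,\qquad d:=\mathrm{Var}(\overline T)=W_t+v_t/n+\varepsilon_t .$$
If $d>0$, the bounded statistic $S=\mathbb E[\theta]+(\overline T-\mathbb E[\overline T])\,b/d$ has risk matrix $\mathrm{Var}(\theta)-b\otimes b/d$. Hence
$$b\otimes b\preccurlyeq d\,\Big(\mathrm{Var}(\theta)-c\,(\mathcal I_q+nJ_t)^{-1}\Big).$$
This also holds if $d=0$, as then $b=0$.

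The matrices $(\mathcal I_q+nJ_t)^{-1}$ and $t(\mathrm{Id}+ntJ_t)^{-1}$ both have operator norm at most $2t$. Their inverses differ by $\varepsilon_t$, so they also differ by $\varepsilon_t$. We substitute these estimates and divide by $t$. □

**Lemma 2.** *Under* Meas*, Property* CR.$J$ *implies that the model is Sobolev, with $\mathcal I\preccurlyeq J$ almost everywhere.*

*Proof.* Let $(\Pi_k)$ be increasingly fine finite partitions that generate $\mathcal A$, and write $p_A(\theta)=\mathbb P_\theta(A)$. We apply CR.$J$ to the statistics $\sum_{A\in\Pi_k}y_A\mathbb I_A$ with rational coefficients. By continuity in $y$, for almost all $\theta$, all real $y_A$ and all $e\in\mathbb R^p$,
$$\Big(\sum_Ay_A\,e^{\mathrm T}\nabla p_A\Big)^2\leqslant\Big(\sum_Ay_A^2\,p_A\Big)\,e^{\mathrm T}Je .$$
The choice $y_A=e^{\mathrm T}\nabla p_A/(p_A+\eta)$, with $\eta>0$, gives $\sum_A(e^{\mathrm T}\nabla p_A)^2/(p_A+\eta)\leqslant e^{\mathrm T}Je$. Letting $\eta\to0$, we see that the $\sqrt{p_A}$ are locally in $H^1$, with
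$$4\sum_{A\in\Pi_k}\nabla\sqrt{p_A}\otimes\nabla\sqrt{p_A}\preccurlyeq J\quad\text{almost everywhere.}\tag{6}$$

*Domination.* Let $K\subset\Theta$ be compact. By (6), for small $h$,
$$\int_K\sum_{A\in\Pi_k}\Big(\sqrt{p_A(\theta+h)}-\sqrt{p_A(\theta)}\Big)^2\mathrm d\theta\leqslant C\|h\|^2,$$
where $C$ does not depend on $k$. By martingale convergence, the integrand increases with $k$ to $H^2(\mathbb P_{\theta+h},\mathbb P_\theta)$.

Let $\overline{\mathbb P}_{\theta,r}$ be the average of $\mathbb P_{\theta+h}$ over $\|h\|\leqslant r$. By convexity, $\int_KH^2(\overline{\mathbb P}_{\theta,r},\mathbb P_\theta)\,\mathrm d\theta\leqslant Cr^2$. So $\overline{\mathbb P}_{\theta,r}\to\mathbb P_\theta$ in Hellinger distance along $r=2^{-j}$, for almost all $\theta$.

Now let $\mu$ be the mixture of the $\mathbb P_\theta$ under a positive density on $\Theta$. It dominates all the $\overline{\mathbb P}_{\theta,r}$. Hence it dominates almost all the $\mathbb P_\theta$.

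*The weak gradient.* Set $\xi^k_\theta=\sum_A\sqrt{p_A(\theta)/\mu(A)}\;\mathbb I_A$, where the sum is over the $A\in\Pi_k$ with $\mu(A)>0$. Let $\xi$ equal $\liminf_k\xi^k$ where this is finite, and $0$ elsewhere. Whenever $\mathbb P_\theta\ll\mu$, martingale convergence shows that $\mathbb P_\theta=\xi_\theta^2\,\mu$ and that $\xi^k_\theta\to\xi_\theta$ in $\mathbb L_2(\mu)$. Thus $\xi^k\to\xi$ in $\mathbb L_2(K\times\mathcal X)$.

By (6), the gradients $\nabla\xi^k$ are bounded in that space. So $\xi$ has a weak gradient $\dot\xi$, which is their weak limit. Weak lower semi-continuity yields $\int w\,e^{\mathrm T}\mathcal Ie\leqslant\int w\,e^{\mathrm T}Je$ for all $e$ and all continuous, compactly supported $w\geqslant0$. Hence $\mathcal I\preccurlyeq J$ almost everywhere. □

### 6.2. Proof of Theorem 1

**(i) implies (ii).** Since $\mathrm{Id}-(\mathrm{Id}+M)^{-1}\preccurlyeq M$ for $M\succcurlyeq0$, Lemma 1 with $c=1$ gives
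$$\nabla\gamma_t\otimes\nabla\gamma_t\preccurlyeq(nW_t+v_t)\,J_t+\varepsilon_t\,\mathrm{Id}.\tag{7}$$
As $W_t\leqslant1$ and $v_t\leqslant1$, it follows from (4) that $\nabla\gamma_t$ is bounded in $\mathbb L_2(B)$. Therefore $\gamma\in H^1(B)$.

The ball $B$ being arbitrary, $\gamma$ is locally in $H^1$, and so $\chi\gamma\in H^1(\mathbb R^p)$. Almost everywhere on $B$, we then have $\nabla\gamma_t\to\nabla\gamma$, $W_t\to0$, $v_t\to v$ and $J_t\to J$. The limit of (7) is CR.$J$, and Lemma 2 applies.

**(ii) is equivalent to (iv).** Assume that the model is Sobolev. Differentiating $\int\xi_\theta^2\,\mathrm d\mu=1$ gives $\int\xi_\theta\dot\xi_\theta\,\mathrm d\mu=0$ almost everywhere.

For a prior $q=u^2$, extend $F=|u|\,\xi$ by zero to $\mathcal X\times\mathbb R^p$. It has a square integrable weak gradient in $\theta$. Since the cross terms vanish,
$$4\int\nabla F\otimes\nabla F\,\mathrm d\mu\,\mathrm d\theta=\mathcal I_q+\int\mathcal I\,q .\tag{8}$$
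Moreover,
$$F(x,\theta-a)-F(x,\theta)+a^{\mathrm T}\nabla F(x,\theta)=\int_0^1a^{\mathrm T}\big(\nabla F(x,\theta)-\nabla F(x,\theta-ya)\big)\,\mathrm dy .$$
The right-hand side is $o(\|a\|)$ in $\mathbb L_2$, by continuity of translations. So the location model is differentiable, with information (8), and (ii) implies (iv).

Conversely, under (iv), the derivative of the location model provides a square integrable weak gradient of $F$. Taking $u$ to be a positive constant on a given ball shows that the model is Sobolev. Then (8) gives $\int\mathcal Iq\preccurlyeq\int Jq$ for all priors, which proves (ii).

**(ii) implies (iii).** This is the classical argument. The $n$–fold product of a Sobolev model is Sobolev, with information $n\mathcal I$: one applies the product rule to mollifications of $\xi$ in $\theta$ and passes to the limit. We may therefore take $n=1$.

For $\mu$–almost all $x$, an integration by parts gives
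$$\int2F\,\nabla F\otimes\big(S(x)-\psi\big)\,\mathrm d\theta=\int F^2\,\nabla\psi\,\mathrm d\theta .$$
We integrate over $x$, which is legitimate by the Cauchy–Schwarz inequality. The Gram matrix of the pair $\big((S-\psi)F,\ 2\nabla F\big)$ then has the risk matrix and (8) as diagonal blocks, and $\int q\nabla\psi$ as lower off-diagonal block. It remains positive semi-definite when $\mathcal I$ is replaced by $J$. Its Schur complement gives (iii).

Finally, (i) is a special case of (iii). □

### 6.3. Proof of Theorem 2

If the model is Sobolev with $\mathcal I\preccurlyeq J/c$, then Theorem 1 gives the lower bound $(\mathcal I_q+nJ_q/c)^{-1}$, which is at least $c\,(\mathcal I_q+nJ_q)^{-1}$. We now prove the converse.

**Step 1: a choice of the sample size.** Fix $\eta>0$ such that $\kappa=1-c+\eta<\alpha$. Let $j_t=1+\mathrm{Tr}\,J_t$. Lemma 1 gives, for all $n$,
$$t\,\|\nabla\gamma_t\|^2\leqslant(W_t+v_t/n)\,(1-c+ntj_t)+\varepsilon_t .$$
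At each point of $B$ we take $n=\lceil\eta/(tj_t)\rceil$. Then $ntj_t\leqslant\eta+tj_t$ and $1/n\leqslant tj_t/\eta$. Using $W_t\leqslant1$ and $v_t\leqslant1$, we get
$$\|\nabla\gamma_t\|^2\leqslant\frac\kappa t\,W_t+\Big(2+\frac1\eta\Big)j_t+\varepsilon_t .\tag{9}$$

**Step 2: a differential inequality across scales.** Let $w\geqslant0$ be smooth and compactly supported in $B$, and set $G(t)=\int wW_t$. By (2), (9) and (4), for small $t$,
$$G'(t)=\frac12\int W_t\,\Delta w+\int w\,\|\nabla\gamma_t\|^2\leqslant\frac\kappa t\,G(t)+C .$$
Hence $\big(t^{-\kappa}G(t)\big)'\leqslant Ct^{-\kappa}$.

Since $T$ is simple, Höl.$\alpha$ implies that the squared $\mathbb L_2$ distance between $\chi\gamma$ and its translate by $h$ is at most $C\|h\|^{2\alpha}$. With $Z$ a standard Gaussian vector,
$$W_t(\theta_0)\leqslant\mathbb E\Big[\big((\chi\gamma)(\theta_0+\sqrt t\,Z)-(\chi\gamma)(\theta_0)\big)^2\Big].$$
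It follows that $G(t)=O(t^\alpha)$, so that $t^{-\kappa}G(t)\to0$ as $t\to0$.

We can thus integrate the differential inequality from $0$. As $\kappa<1$, this gives $G(t)\leqslant Ct/(1-\kappa)$. By (9), the integrals $\int w\,\|\nabla\gamma_t\|^2$ are then bounded. Since $B$ and $w$ are arbitrary, $\gamma$ is locally in $H^1$.

**Step 3: the constant.** Now $\chi\gamma\in H^1(\mathbb R^p)$. By (3), $\limsup_{t\to0}W_t/t\leqslant\|\nabla\gamma\|^2$ almost everywhere on $B$.

Fix $\lambda>0$ and apply (5) with $n=\lceil\lambda/t\rceil$. We divide by $t$ and let $t\to0$. Outside a null set that does not depend on $\lambda$, the vector $b=\nabla\gamma$ satisfies
$$b\otimes b\preccurlyeq\big(\|b\|^2+v/\lambda\big)\Big(\mathrm{Id}-c\,(\mathrm{Id}+\lambda J)^{-1}\Big).$$
If $v=0$, this forces $b=0$. If $v>0$, it can be rewritten as
$$c\,(\mathrm{Id}+\lambda J)^{-1}\preccurlyeq\mathrm{Id}-\frac{b\otimes b}{\|b\|^2+v/\lambda}=\Big(\mathrm{Id}+\frac\lambda v\,b\otimes b\Big)^{-1}.$$
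We invert both sides and let $\lambda\to\infty$, which gives $c\,b\otimes b\preccurlyeq vJ$. Thus CR.$(J/c)$ holds, and Lemma 2 concludes the proof. □

### 6.4. Proof of Theorem 3

We use two constructions. The first gives some $c>0$ for every $\alpha<1$. The second gives $c\geqslant1-C\alpha$ for $\alpha\leqslant\alpha_0$, where $\alpha_0>0$ is a numerical constant. Taking $C\geqslant1/\alpha_0$ then covers all cases.

In both constructions, $\varphi$ is $\beta$–Hölder for some $\beta\in[\alpha,1)$. Moreover, every point lies in intervals of arbitrarily small length $\ell$ on which $\varphi$ oscillates by at least $\ell^\beta$. At short range, the Hellinger distance is comparable to the Euclidean distance between the means. This proves (a) and the nowhere differentiability in (b). The rest of (b) follows from Theorem 1 and Corollary 1(b). It remains to prove (c).

#### 6.4.1. Reduction to uniform priors

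Let $\theta$ be drawn from a prior $q$, and let $Y=\varphi(\theta)$. We write $\mathrm{mmse}(\,\cdot\,)=\mathbb E\big[\mathrm{Var}(\theta\mid\cdot\,)\big]$. Let $\overline X\sim\mathcal N(\theta,1/n)$ be the mean of the first coordinates of the observations. The law of the second coordinates depends on $\theta$ only through $Y$. So every statistic has a Bayes risk of at least
$$r:=\mathrm{mmse}(\overline X,Y),$$
and we must show that $r\geqslant c/(\mathcal I_q+n)$.

**Lemma 3.** *Let $\theta'=\theta+\sqrt t\,Z$, with $Z$ standard Gaussian and independent of $\theta$. There is a random bounded interval $\Lambda$ such that $\theta$ is uniform on $\Lambda$ given $(\theta',\Lambda)$, and*
$$\mathbb E\big[1/|\Lambda|\big]\leqslant(\mathcal I_q+1/t)^{1/2}.$$

*Proof.* Let $\pi$ be the density of $\theta$ given $\theta'$. It is smooth and compactly supported. Draw $y$ uniformly in $(0,\pi(\theta))$, and let $\Lambda$ be the component of $\{\pi>y\}$ that contains $\theta$. Given $\theta'$, the pair $(\theta,y)$ is uniform under the graph of $\pi$, which proves the first claim.

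Next, $\mathbb E[1/|\Lambda|\mid\theta']$ is the integral over $y$ of the number of components of $\{\pi>y\}$. By the coarea formula, this is at most $\int|\pi'|\leqslant\sqrt{\mathcal I_\pi}$. The score of $\pi$ at $\theta$ is $q'(\theta)/q(\theta)+Z/\sqrt t$, so $\mathbb E[\mathcal I_\pi]=\mathcal I_q+1/t$. Jensen's inequality concludes. □

Below, $z(x)$ is the distance from $x$ to $2\mathbb Z$. For a bounded interval $\Lambda$, we denote by $\nu_\Lambda$ the law of $\varphi(\theta)$ when $\theta$ is uniform on $\Lambda$.

#### 6.4.2. A positive constant for every $\alpha<1$

We use a self-affine function of the kind studied by Kôno [1986]. Choose an integer $m\geqslant2$ such that $\beta=\ln m/\ln(3m)\geqslant\alpha$, and let $M=3m$. Consider the equation
$$\varphi\Big(\frac{k+x}M\Big)=z\Big(\frac{k+\varphi(x)}m\Big),\qquad0\leqslant k<M,\quad x\in[0,1].$$
Its right-hand side defines a contraction on the continuous maps $[0,1]\to[0,1]$ that fix $0$ and $1$. Let $\varphi$ be the fixed point, extended to $\mathbb R$ by $\varphi=\varphi\circ z$. On each $M$–adic interval of length $M^{-j}\leqslant1$, it is an affine copy of $\varphi_{|[0,1]}$ with oscillation $m^{-j}$. This gives the two properties stated at the beginning of Section 6.4.

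The contraction preserves the class of maps that send the uniform law to itself. So $\nu_{[0,1]}$ is uniform. The equation then shows that $\nu_Q$ is uniform for each of the three thirds $Q$ of $[0,1]$. By self-affinity, the three thirds of any $M$–adic interval give the same law to $\varphi$. (For lengths above $1$, each third is a union of unit intervals.)

Let $\theta$ be uniform on an $M$–adic interval $Q$. Given $Y$, it lies in each outer third with probability $1/3$. Its conditional variance is thus at least $|Q|^2/54$.

Any interval $\Lambda$ contains such a $Q$ with $|Q|\geqslant|\Lambda|/(2M)$. Under the uniform law on $\Lambda$, the risk of any function of $Y$ is therefore at least $c|\Lambda|^2$, where $c=(2M)^{-3}/54$. We apply Lemma 3 with $\theta'=\overline X$, and then Jensen's inequality:
$$r\geqslant\mathrm{mmse}(\overline X,\Lambda,Y)\geqslant c\,\mathbb E\big[|\Lambda|^2\big]\geqslant c\,\mathbb E\big[1/|\Lambda|\big]^{-2}\geqslant\frac c{\mathcal I_q+n}.$$

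#### 6.4.3. A constant close to $1$ for small $\alpha$

We take for $\varphi$ the sum of the coordinates of Peano's curve in dimension $N=\lfloor1/\alpha\rfloor\geqslant6$. The independence of these coordinates was observed by Steinhaus [1936]. It ensures that each ternary digit of $\theta$ has only a small effect on the law of $\varphi(\theta)$.

**The curve.** Let $d_1,d_2,\ldots$ be the ternary digits of $\theta\in[0,1]$. Consider the sum of the $d_i$ with $i<j$ and $i\not\equiv j\pmod N$. Set $\tilde d_j=d_j$ if this sum is even, and $\tilde d_j=2-d_j$ otherwise. Define
$$U_i(\theta)=\sum_{k\geqslant0}\tilde d_{i+kN}\,3^{-k-1}\quad(1\leqslant i\leqslant N),\qquad\varphi=\sum_{i=1}^NU_i\circ z .$$
For every $j$, the map $(d_1,\ldots,d_j)\mapsto(\tilde d_1,\ldots,\tilde d_j)$ is a bijection. So when $\theta$ is uniform on a triadic interval of length $3^{-j}$, the vector $U$ is uniform on a box. The sides of this box have length $w$ or $w/3$, where $w=3^{-\lfloor j/N\rfloor}$.

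Adjacent triadic intervals of equal length give boxes that share a face. Indeed, their words have a common prefix, followed by $(d_i,2,\ldots,2)$ and $(d_i+1,0,\ldots,0)$ respectively. The coordinate that receives the $i$th digit moves by one side length. In the other coordinates, the change of parity cancels the exchange of $2$ and $0$.

Hence $\varphi$ is well defined and has the two required properties, with $\beta=1/N$.

**Lemma 4.** *There is a numerical constant $C$ such that, for all bounded intervals $\Lambda\subseteq\Lambda'$,*
$$H(\nu_\Lambda,\nu_{\Lambda'})\leqslant\frac C{\sqrt N}\Big(\frac{|\Lambda'|}{|\Lambda|}\Big)^{1/4}.$$

*Proof.* Let $Q$ be a triadic interval of length $3^{-j}\leqslant1$. Up to a translation, $\nu_Q$ is the law of a sum of $N$ independent uniform variables of widths $w$ or $w/3$. At least half of them have the same width, so they contain $\lfloor N/6\rfloor$ disjoint triples of equal width.

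The sum of such a triple has a $C^1$ density that vanishes quadratically at the ends of its support. Its Fisher information is therefore at most $C/w^2$. By Stam's inequality, $\nu_Q$ has Fisher information at most $C/(Nw^2)$.

If $Q'$ is adjacent to $Q$ and has the same length, then $\nu_{Q'}$ is a translate of $\nu_Q$ by at most $w$. Thus $H(\nu_Q,\nu_{Q'})\leqslant C/\sqrt N$. By convexity, the same bound holds between a triadic interval and its parent. All triadic intervals of length at least $1$ give the same law, so these bounds hold at all scales.

Now let $Q_0$ be a triadic interval that meets $\Lambda'$, with $|\Lambda'|\leqslant|Q_0|<3|\Lambda'|$. Every triadic $Q\subseteq\Lambda'$ descends from $Q_0$ or from one of its two neighbors. Hence
$$H(\nu_Q,\nu_{Q_0})\leqslant CN^{-1/2}\big(1+\ln(|Q_0|/|Q|)\big).$$
Up to a null set, $\Lambda$ is the disjoint union of its maximal triadic subintervals, and there are at most four of each length. By convexity,
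$$H^2(\nu_\Lambda,\nu_{Q_0})\leqslant\frac CN\sum_Q\frac{|Q|}{|\Lambda|}\Big(1+\ln\frac{|Q_0|}{|Q|}\Big)^2\leqslant\frac CN\Big(\frac{|\Lambda'|}{|\Lambda|}\Big)^{1/2}.$$
The same bound applies to $\Lambda'$ in place of $\Lambda$, and the triangle inequality concludes. □

**Lemma 5.** *There is a numerical constant $C$ such that, if $\theta'=\theta+\sqrt t\,Z$ with $t\leqslant1/\mathcal I_q$, then*
$$R:=\mathrm{mmse}(\theta')-\mathrm{mmse}(\theta',Y)\leqslant Ct/N .$$

*Proof.* Let $f=\mathbb E[\theta\mid\theta',Y]-\mathbb E[\theta\mid\theta']$, which we view as a function of $Y$ for each value of $\theta'$. We have $\mathbb E[f\mid\theta']=0$ and $R=\mathbb E[f^2]=\mathbb E[(\theta-\theta')f]$.

Let $\Lambda$ be given by Lemma 3. Denote its midpoint by $\bar\theta$, and let $D=\sup_{x\in\Lambda}|x-\theta'|$. Then $|\Lambda|\leqslant2D$. Given $(\theta',\Lambda)$, we have $|\theta-\theta'|\geqslant D/2$ with probability at least $1/4$. Consequently,
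$$\mathbb E[D^2]\leqslant Ct,\qquad\mathbb E[D^5]\leqslant Ct^{5/2},\qquad\mathbb E\big[1/|\Lambda|\big]\leqslant(2/t)^{1/2}.\tag{10}$$
We split $R$ into two terms:
$$R=\mathbb E\big[(\theta-\bar\theta)f\big]+\mathbb E\big[(\bar\theta-\theta')\,\nu_\Lambda f\big].$$

*The first term.* For $y\in(0,1)$, let $\Lambda_y$ be the rightmost subinterval of $\Lambda$ of length $y|\Lambda|$. By Fubini's theorem,
$$\mathbb E\big[(\theta-\bar\theta)f\,\big|\,\theta',\Lambda\big]=|\Lambda|\int_0^1y\,\big(\nu_{\Lambda_y}f-\nu_\Lambda f\big)\,\mathrm dy .$$
We have $\nu_{\Lambda_y}f^2\leqslant\nu_\Lambda f^2/y$. By (1) and Lemma 4, the right-hand side is thus at most $CN^{-1/2}|\Lambda|\,(\nu_\Lambda f^2)^{1/2}$. By the Cauchy–Schwarz inequality and (10), the first term is at most $C(tR/N)^{1/2}$.

*The second term.* Let $(\Lambda_*,D_*)$ be a conditionally independent copy of $(\Lambda,D)$ given $\theta'$. Since $\mathbb E[\nu_{\Lambda_*}f\mid\theta']=0$, the second term equals
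$$\mathbb E\big[(\bar\theta-\theta')(\nu_\Lambda f-\nu_{\Lambda_*}f)\big]\leqslant2\sqrt R\;\mathbb E\big[D^2H^2(\nu_\Lambda,\nu_{\Lambda_*})\big]^{1/2},$$
where we used (1) again.

Both intervals lie in the interval with center $\theta'$ and radius $D+D_*$. By Lemma 4,
$$H^2(\nu_\Lambda,\nu_{\Lambda_*})\leqslant\frac CN\,(D+D_*)^{1/2}\big(|\Lambda|^{-1/2}+|\Lambda_*|^{-1/2}\big).$$
The Cauchy–Schwarz inequality and (10) then give
$$\mathbb E\big[D^2H^2(\nu_\Lambda,\nu_{\Lambda_*})\big]\leqslant\frac CN\,\mathbb E\big[(D+D_*)^5\big]^{1/2}\,\mathbb E\big[1/|\Lambda|\big]^{1/2}\leqslant\frac{Ct}N .$$

Adding the two terms, we obtain $R\leqslant C(tR/N)^{1/2}$, which is the claim. □

**End of the proof.** Let $\tau=1/(\mathcal I_q+n)$. We introduce an auxiliary observation $X'=\theta+\sqrt\tau\,Z'$, with $Z'$ an independent standard Gaussian variable. Define $t$ by $1/t=n+1/\tau$. The statistic $\theta'=t\,(n\overline X+X'/\tau)$ is sufficient for $(\overline X,X')$ and has law $\mathcal N(\theta,t)$. Moreover, $t\leqslant\tau\leqslant1/\mathcal I_q$.

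The estimators $\mathbb E[\theta\mid\overline X,Y]$ and $X'$ have uncorrelated errors, with mean squares $r$ and $\tau$. Their best convex combination has risk $r\tau/(r+\tau)$. We now use Lemma 5 and the van Trees inequality in the Gaussian location model:
$$\frac{r\tau}{r+\tau}\geqslant\mathrm{mmse}(\theta',Y)\geqslant\mathrm{mmse}(\theta')-\frac{C\tau}N\geqslant\frac1{\mathcal I_q+1/t}-\frac{C\tau}N=\tau\Big(\frac12-\frac CN\Big).$$
It follows that $r\geqslant(1-4C/N)\,\tau$. Since $1/N\leqslant2\alpha$, this proves (c) with $c=1-8C\alpha$, which is positive for small $\alpha$. □

## References

J. Bourgain, H. Brezis, and P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, pages 439–455. IOS Press, 2001.

E. Gassiat, D. Pollard, and G. Stoltz. Revisiting the van Trees inequality in the spirit of Hájek and Le Cam. Manuscript, 2013.

E. Gassiat and G. Stoltz. The van Trees inequality in the spirit of Hájek and Le Cam. *Statistical Science*, 39(4), 2024. arXiv:2402.06431.

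R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1(1–2):59–79, 1995.

P.J. Huber. *Robust Statistics*. Wiley, 1981.

N. Kôno. On self-affine functions. *Japan Journal of Applied Mathematics*, 3:259–269, 1986.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

A.J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112, 1959.

H. Steinhaus. La courbe de Peano et les fonctions indépendantes. *Comptes rendus de l'Académie des sciences*, 202:1961–1963, 1936.

K. Takatsu and A.K. Kuchibhotla. Generalized van Trees inequality: local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437, 2024.

A.W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

H.L. van Trees. *Detection, Estimation and Modulation Theory*. Wiley, 1968.

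E.H. Young. The augmented van Trees inequality. arXiv:2603.04686, 2026.

## A. Appendix: proof of Corollary 1

By Theorem 1, the model is Sobolev. What follows is the usual choice of a representative of a Sobolev function.

**Part (a).** Choose mollifications $\xi^k$ of $\xi$ in $\theta$ such that, for every compact $K\subset\Theta$, the norms in $\mathbb L_2(K\times\mathcal X)$ of the increments $\xi^{k+1}-\xi^k$ and of their gradients are eventually summable. Let $\xi^*=\liminf_k\xi^k$.

By Fubini's theorem, on almost every line parallel to an axis, the increments are locally summable in $H^1$ as $\mathbb L_2(\mu)$–valued functions. For $\mu$–almost all $x$, they are also locally summable in $H^1$ as real functions. Call such a line good.

Along a good line, $\xi^*$ is locally the integral of the corresponding component of $\dot\xi$. This holds both in $\mathbb L_2(\mu)$ and for $\mu$–almost all $x$. In particular, $\xi^*$ is continuous in $\mathbb L_2(\mu)$ along the line, and it is differentiable at the Lebesgue points of that component. For almost all good lines, $\xi^*_\theta$ has unit norm almost everywhere on the line, hence everywhere on it.

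The set of $\theta$ where $\xi_\theta^*$ does not have unit norm is therefore avoided by almost all lines parallel to the axes. On this set, we replace $\xi^*_\theta$ by $1$. The densities $f_\theta=(\xi^*_\theta)^2$ have the stated properties, since $\nabla f_\theta=2\xi_\theta\dot\xi_\theta$ and $\int\xi_\theta\dot\xi_\theta\,\mathrm d\mu=0$ almost everywhere.

**Part (b).** If $p=1$, the construction above already gives a locally absolutely continuous map into $\mathbb L_2(\mu)$. If $J$ is locally bounded, the maps $\theta\mapsto\xi^k_\theta$ are locally Lipschitz, uniformly in $k$, and so is their limit. Rademacher's theorem for Hilbert-valued maps then gives differentiability almost everywhere.

Finally, suppose that the functions $\theta\mapsto\mathbb P_\theta(A)$ are continuous. They agree almost everywhere with those of the continuous modification, hence everywhere. □
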